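\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A two-player voting game with random voters\\ in a planar convex body}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An even number $n$ of voters are placed independently and uniformly in a planar convex body $K$. Alice and then Bob choose a point each, every voter supports the nearer candidate, and Alice wins if she can avoid being outvoted. We show that she wins with probability $(1+o(1))C(K)(\beta(K)/2)^n$, uniformly in $K$, where both constants are given by integrals over chords. The number $\beta(K)$ is a measure of symmetry, ranging from $\frac43\log 2$ for triangles to $1$ for centrally symmetric bodies. We also show that, for all sufficiently large even $n$, triangles are exactly the worst bodies for Alice, whereas the best bodies tend to ellipses but are not ellipses. The roles of the two shapes are the reverse of those in Blaschke's solution of Sylvester's four-point problem.
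\end{abstract}

\section{Introduction}

Let $K$ be a convex body in the plane (a compact convex set with non-empty interior), and let $S$ consist of $n$ points, called \emph{voters}, chosen independently and uniformly from $K$. We consider the following game, studied by Stylianou \cite{Sty}. Alice picks $a\in\R^2$, and then Bob picks $b\in\R^2$. Every voter supports the nearer of the two, and abstains if the distances are equal. We call $a$ a \emph{winning point} if no $b$ gets more votes than $a$, and we say that \emph{Alice wins} if a winning point exists. Let $P_n(K)$ be the probability that Alice wins.

By \cite[Theorem 1.1]{Sty} and its proof, $x$ is a winning point precisely when no line through $x$ has more than $n/2$ voters strictly on one side, and there is at most one such point unless the voters are collinear. In particular, $P_n(K)$ is an affine invariant of $K$. It is also shown in \cite{Sty} that three or more voters in general position give a win for Bob if their number is odd, or if the dimension is at least three. For even $n\ge6$ in the plane, however, each player wins on a set of positive measure. This leads to our question: \emph{which shape of electorate is best for Alice, and which is worst?}

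The question is related to a classical one. When $n=4$ Alice always wins, and her winning point is almost surely a voter if and only if one voter lies inside the triangle formed by the others. Finding the probability of this event is Sylvester's four-point problem. Blaschke \cite{Bla} proved that it is largest for triangles and smallest for ellipses. For even $n\ge6$ a winning point is almost surely a voter, so $P_n(K)$ extends Sylvester's probability to larger sets. (The usual extension concerns points in convex position, and its asymptotics were studied by B\'ar\'any \cite{Bar}.)

Winning points are also known as majority equilibria or plurality points. See Plott \cite{Plo} for early conditions for their existence, and \cite{BGM} for algorithms. The closest work to ours is by Tovey. He showed in \cite{Tov92} that, for even $n$, a voter \emph{fixed} at the center of a non-degenerate symmetric planar distribution is a winning point with probability $2^{2-n}$ when the other $n-1$ voters are random. In \cite{Tov10} he showed that, when all the voters are random, the probability that a winning point exists tends rapidly to zero. As far as we know, no asymptotic formula for $P_n(K)$ has been given for any $K$, and the extremal shapes have not been considered.

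In this paper, we will find such a formula for every $K$ and use it to compare shapes. We first record a simple description of the event that Alice wins. From now on, $n\ge6$ is even and $m=n-1=2k+1$. Write $u_\theta=(\cos\theta,\sin\theta)$. We say that $m$ points \emph{alternate about $x$} if they can be written as $x+t_iu_{\theta_i}$, where $0\le\theta_1<\dots<\theta_m<\pi$ and $t_it_{i+1}<0$ for all $i<m$. The following is the generic planar case of \cite[Theorem 1.3]{Sty}.

\begin{lemma}\label{lem:alt}
Almost surely, the winning points are exactly the voters about which the other $m$ voters alternate.
\end{lemma}

\begin{proof}
Almost surely no three voters are collinear, and no three lines through disjoint pairs of voters are concurrent. Suppose $x\notin S$ is winning. Every line through $x$ that misses $S$ then bisects $S$, so every line through $x$ has equally many voters on its two half-lines. This gives $n/2\ge3$ concurrent lines, a contradiction.

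If $x\in S$, then $x$ is winning if and only if every line through $x$ and no other voter has $k$ voters on one side and $k+1$ on the other. Rotate a directed line about $x$. The number of voters on its left changes by one whenever it passes a voter, and a half-turn takes this number from $j$ to $m-j$. So it stays in $\{k,k+1\}$ exactly when the changes alternate in sign.
\end{proof}

For $x$ in the interior of $K$, let $\rho(\theta)=\max\{t:x+tu_\theta\in K\}$ and $\bar\rho(\theta)=\rho(\theta+\pi)$. These are the lengths of the two parts into which $x$ cuts a chord. Writing $|K|$ for the area of $K$, we define
\[
B_K(x)=\frac1{|K|}\int_0^\pi\rho\bar\rho\,d\theta .
\]
For the unit disc $D$, the intersecting chords theorem gives $B_D(x)=1-|x|^2$. In general $|K|B_K(x)$ is the dual mixed area of $K-x$ and $x-K$, in the sense of Lutwak \cite{Lut}. Our first result is purely geometric.

\begin{theorem}\label{thm:geom}
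Let $K$ be a planar convex body.
\begin{enumerate}[(i)]
\item The function $B_K$ is $C^2$, and the Hessian of $\sqrt{B_K}$ is negative definite throughout the interior of $K$. Moreover, $B_K$ attains its maximum, $\beta(K)$ say, at a unique point $z_K$.
\item We have $\frac43\log2\le\beta(K)\le1$. The lower bound is attained exactly by triangles, and the upper bound exactly by centrally symmetric bodies.
\end{enumerate}
\end{theorem}

By (i), the matrix $Q_K=-\nabla^2B_K(z_K)$ is positive definite. Equation \eqref{eq:hess} below expresses it as an integral over chords.

\begin{theorem}\label{thm:asym}
As $n\to\infty$ through even values, uniformly over all planar convex bodies $K$,
\[
P_n(K)=(1+o(1))\,C(K)\left(\frac{\beta(K)}2\right)^n,\qquad\text{where}\quad C(K)=\frac{8\pi}{|K|\sqrt{\det Q_K}}.
\]
For fixed $K$, conditionally on Alice winning, her winning point $a$ is such that $\sqrt n\,(a-z_K)$ converges in distribution to a centered Gaussian with covariance matrix $\beta(K)Q_K^{-1}$.
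\end{theorem}

Our main result answers the question above for large electorates.

\begin{theorem}\label{thm:main}
There exists $n_0$ such that the following hold, where $n$ is even and $K$ ranges over all planar convex bodies.
\begin{enumerate}[(i)]
\item For $n\ge n_0$, the minimizers of $P_n(K)$ are exactly the triangles. Moreover,
\[
\min_KP_n(K)=(1+o(1))\frac{16\pi}{\sqrt3\,(3+4\log2)}\left(\frac{2\log2}3\right)^n.
\]
\item Both $\max_KP_n(K)$ and $P_n(D)$ equal $(4+o(1))2^{-n}$. If $2^nP_n(K_n)\to4$, then suitable affine images of the $K_n$ converge to $D$.
\item For $n\ge n_0$, no ellipse maximizes $P_n(K)$.
\end{enumerate}
\end{theorem}

We will begin with an exact formula for the probability that $m$ random points alternate about a given point $x$. Away from the boundary this probability is close to $2(B_K(x)/2)^m$, so Theorem \ref{thm:asym} follows by Laplace's method once Theorem \ref{thm:geom}(i) is known.

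We will then bound $\beta(K)$ from below using an inscribed affine-regular hexagon. This idea comes from Besicovitch's proof \cite{Bes} that $K$ contains a centrally symmetric set of area $\frac23|K|$. Our bound comes with a linear stability estimate, which is strong enough to make the triangle an exact minimizer. At the end of the paper, we will show that adding a very small corner to the disc helps Alice.

\section{The result for a general convex body}

Let $\|y\|=\min\{t\ge0:y\in t(K-x)\}$ be the gauge of $K-x$, so that $\rho(\theta)=1/\|u_\theta\|$. Since $|K|B_K(x)$ is the area of $\{y:\|y\|\,\|{-y}\|\le1\}$, we have $B_{AK}(Ax)=B_K(x)$ for every invertible affine map $A$. Hence $\beta(K)$ and $C(K)$ are affine invariants.

By John's theorem, we may therefore work in the family $\K$ of convex bodies with $D\subseteq K\subseteq2D$, which is compact in the Hausdorff metric. For $K\in\K$ we have $B_K(0)\ge\frac14$. Let $K_0$ be the set of points of $K$ at distance at least $1/600$ from $\partial K$. Each $K_0$ is convex, and $\{(K,x):K\in\K,\ x\in K_0\}$ is compact.

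\subsection{Alternation about a fixed point}

Let $q(K,x)$ be the probability that $m$ independent uniform points of $K$ alternate about $x$. Lemma \ref{lem:alt} and the uniqueness of the winning point give
\begin{equation}\label{eq:P}
P_n(K)=\frac n{|K|}\int_Kq(K,x)\,dx .
\end{equation}
Restricting the integral to a subset gives the probability that there is a winning point in that subset. Points near the boundary contribute very little:

\begin{lemma}\label{lem:bdry}
Let $K\in\K$, and let $x$ be an interior point at distance at most $1/600$ from $\partial K$. Then $B_K(x)\le\frac1{10}$. The probability that a prescribed point and $m-1$ independent uniform points of $K$ alternate about $x$ is at most $4000\cdot10^{-m}$, and hence so is $q(K,x)$.
\end{lemma}

\begin{proof}
Take the line through $x$ parallel to a supporting line at a nearest boundary point. It cuts off an area of at most $4/600$, which is a proportion $\eta\le1/400$ of $K$. By the Cauchy--Schwarz inequality, $B_K(x)\le2\sqrt{\eta(1-\eta)}\le\frac1{10}$. Alternation requires at least $k-1$ of the $2k$ random points to lie in the part cut off, which has probability at most $4^k400^{1-k}=4000\cdot10^{-m}$.
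\end{proof}

For any interior point $x$, define
\[
\phi=\log(\rho/\bar\rho),\qquad G(\theta)=\frac1{|K|B_K(x)}\int_0^\theta\rho\bar\rho,\qquad\psi=\phi\circ G^{-1}.
\]
Then $G(\theta+\pi)=G(\theta)+1$ and $\psi(t+1)=-\psi(t)$. If $rD\subseteq K-x\subseteq RD$, then $1/\rho$ is $(1/r)$-Lipschitz, so $\phi$, $G$, $G^{-1}$ and $\psi$ have Lipschitz constants bounded in terms of $r$ and $R$.

Let $U_1,\dots,U_m$ be independent and uniform in $[0,1]$, with increasing rearrangement $U_{(1)},\dots,U_{(m)}$, and put
\[
\Sigma(\psi)=\sum_{i=1}^m(-1)^{i-1}\psi(U_{(i)}).
\]

\begin{lemma}\label{lem:formula}
We have
\begin{equation}\label{eq:q}
q(K,x)=2\left(\frac{B_K(x)}2\right)^m\E\cosh\Sigma(\psi).
\end{equation}
If $\psi$ is $L$-Lipschitz, then $|\Sigma(\psi)|\le L/2$, and $\E[\Sigma(\psi)^2\mid U_1=t]\le L^2/(4m)$ for every $t\in[0,1]$.
\end{lemma}

\begin{proof}
Write a uniform point of $K$ as $x+tu_\theta$ with $\theta\in[0,\pi)$. On the events $t>0$ and $t<0$, the angle $\theta$ has densities $\rho^2/(2|K|)$ and $\bar\rho^2/(2|K|)$, respectively. These equal $\frac12B_K(x)G'e^{\phi}$ and $\frac12B_K(x)G'e^{-\phi}$. Summing over the two alternating sign patterns,
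\[
q(K,x)=\left(\frac{B_K(x)}2\right)^mm!\int_{0<\theta_1<\dots<\theta_m<\pi}2\cosh\Big(\sum_i(-1)^{i-1}\phi(\theta_i)\Big)\prod_iG'(\theta_i)\,d\theta_i ,
\]
which is \eqref{eq:q}.

Now let $\varepsilon(s)=(-1)^{|\{i:U_i\le s\}|}$. Since $m$ is odd,
\[
\int_0^1\psi'(s)\varepsilon(s)\,ds=2\Sigma(\psi)-\psi(0)-\psi(1)=2\Sigma(\psi).
\]
This gives the first bound. Given $U_1$, the expectation of $\varepsilon(s)\varepsilon(s')$ is $\pm(1-2|s-s'|)^{m-1}$. Its absolute value has integral $1/m$ over $[0,1]^2$, which gives the second bound.
\end{proof}

In particular, uniformly for $K\in\K$ and $x\in K_0$,
\begin{equation}\label{eq:qasym}
q(K,x)=\big(2+O(1/m)\big)\big(B_K(x)/2\big)^m .
\end{equation}

\subsection{The best point for Alice}

We now study $B_K$. The next proof also shows that $B_K(x)$, its gradient and its Hessian are jointly continuous in $(K,x)$.

\begin{proof}[Proof of Theorem \ref{thm:geom}(i)]
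Fix a unit vector $v$, and choose coordinates so that $v=(0,1)$. The functions
\[
f(\tau)=\|(1,\tau)\|,\qquad g(\tau)=\|(-1,-\tau)\|
\]
are positive, convex and Lipschitz on $\R$, and grow linearly in both directions. We claim that $|K|B_K$, $|K|\partial_vB_K$ and $|K|\partial_v^2B_K$ are, respectively,
\[
I_0=\int_\R\frac{d\tau}{fg},\qquad I_1=\int_\R\frac{g'-f'}{fg}\,d\tau,\qquad I_2=-\int_\R\Big(\frac1f+\frac1g\Big)^2f'g'\,d\tau .
\]
The first formula is the substitution $\tau=\tan\theta$.

Suppose for the moment that $\partial K$ is smooth. Then $\rho$ is smooth in $(x,\theta)$, so we may differentiate under the integral sign. The functions $f_t,g_t$ belonging to the point $x+tv$ satisfy $f_t(\tau)=f(\tau+tf_t(\tau))$ and $g_t(\tau)=g(\tau-tg_t(\tau))$. Hence $\partial_vf=ff'$ and $\partial_vg=-gg'$, which gives
\[
\partial_v\frac1{fg}=\frac{g'-f'}{fg},\qquad\partial_v^2\frac1{fg}=-\frac{2f'g'}{fg}-\frac{f''}g-\frac{g''}f .
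\]
Integrating the last two terms by parts proves the claim in this case.

If $rD\subseteq K-x\subseteq RD$, then $|f'|,|g'|\le1/r$ and $f,g\ge\sqrt{1+\tau^2}/R$. Also, pointwise convergence of convex functions implies convergence of their derivatives almost everywhere. By dominated convergence, $I_0$, $I_1$ and $I_2$ are jointly continuous in $(K,x)$, with no smoothness assumption. So if smooth bodies $K_j$ converge to $K$, then $B_{K_j}$ and its first and second derivatives in every direction converge locally uniformly. Therefore $B_K$ is $C^2$, and the claim holds in general.

Let $\tau_0$ minimize $f+g$. There is a subgradient $c$ of $f$ at $\tau_0$ such that $-c$ is a subgradient of $g$ at $\tau_0$. Both $f'-c$ and $g'+c$ are non-positive to the left of $\tau_0$ and non-negative to the right, so their product is non-negative. Thus $f'g'\ge c^2+c(g'-f')$ almost everywhere, and
\[
\int_\R\frac{f'g'}{fg}\,d\tau\ge c^2I_0+cI_1\ge-\frac{I_1^2}{4I_0}.
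\]
Next, $df'$ is a non-zero positive measure, so integration by parts gives $\int f'g'g^{-2}\,d\tau=\int g^{-1}\,df'>0$. Similarly $\int f'g'f^{-2}\,d\tau>0$. Expanding the square in $I_2$, we obtain $2I_0I_2<I_1^2$. This says that $\partial_v^2\sqrt{B_K}<0$.

Finally, take $K\in\K$. Since $B_K(0)\ge\frac14$ and $B_K\le\frac1{10}$ outside $K_0$, the maximum is attained. The maximizer is unique by strict concavity.
\end{proof}

Let $N(\theta)$ be the gradient of the gauge at $u_\theta$, which exists for almost every $\theta$, and let $\bar N(\theta)=N(\theta+\pi)$. Then $f'=\langle N,v\rangle$ and $g'=-\langle\bar N,v\rangle$, so the formula for $I_2$ becomes
\begin{equation}\label{eq:hess}
\partial_v^2B_K(x)=\frac1{|K|}\int_0^\pi(\rho+\bar\rho)^2\langle N,v\rangle\langle\bar N,v\rangle\,d\theta .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:asym}]
Let $K\in\K$ and $\beta=\beta(K)$. All estimates below are uniform in $K$. Since $\beta/2\ge\frac18$, Lemma \ref{lem:bdry} shows that $K\setminus K_0$ contributes $o((\beta/2)^n)$ to \eqref{eq:P}.

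By compactness, the gradient of $B_K$ is bounded on $K_0$. Since $B_K\le\frac1{10}$ on $\partial K_0$, the set $K_0$ contains a disc of fixed radius about $z_K$. Again by compactness, the Hessian of $\log B_K$ is uniformly continuous and uniformly negative definite on $K_0$. Put $x=z_K+y/\sqrt m$. Taylor's theorem gives $(B_K(x)/\beta)^m\le e^{-c|y|^2}$ for $x\in K_0$, with $c>0$ fixed, and
\[
\big(B_K(x)/\beta\big)^m=\exp\Big(-\frac{\langle y,Q_Ky\rangle}{2\beta}\Big)+o(1)
\]
for bounded $y$. Using \eqref{eq:P} and \eqref{eq:qasym}, we conclude that
\[
P_n(K)=(1+o(1))\,\frac{2n}{|K|}\Big(\frac\beta2\Big)^m\frac{2\pi\beta}{m\sqrt{\det Q_K}},
\]
as required. The conditional density of the winning point is proportional to $q(K,x)$, so the same estimates give the Gaussian limit.
\end{proof}

Joint continuity and the uniqueness of $z_K$ imply that $z_K$, $\beta(K)$ and $C(K)$ are continuous on $\K$. In particular, $C(K)$ lies between two positive absolute constants. If $Q_K$ is a multiple of the identity, then taking the trace in \eqref{eq:hess} at $x=z_K$ gives
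\begin{equation}\label{eq:C}
\frac{16\pi}{C(K)}=-\int_0^\pi(\rho+\bar\rho)^2\langle N,\bar N\rangle\,d\theta .
\end{equation}

\section{The extremal shapes}

\subsection{Triangles}

Put $\beta_0=\frac43\log2=0.924\ldots$. Let $T$ be an equilateral triangle with incircle $\partial D$, and let $H=T\cap(-T)$, a regular hexagon. We call $K$ \emph{normalized} if all six vertices of $H$ lie on $\partial K$. Every planar convex body has an affine-regular hexagon with vertices on its boundary \cite{Bes}, and therefore has a normalized affine image.

\begin{lemma}\label{lem:hex}
If $K$ is normalized, then $K\in\K$ and $B_K(0)\ge\beta_0$, with equality exactly when $K=\pm T$. Moreover, there is $c>0$ such that every normalized $K$ sufficiently close to $T$ satisfies
\[
B_K(0)\ge\beta_0+c\,|K\triangle T| .
\]
\end{lemma}

\begin{proof}
Let $a$ be a vertex of $H$, with neighbors $b$ and $b'$, so that $a=b+b'$. Put $y(s)=(1-s)a+sb$, and, using the gauge of $K$, let
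\[
h_\pm(s)=\|{\pm y(s)}\|,\qquad r_\pm=1/h_\pm,\qquad r_*(s)=1/(1-s).
\]
The functions $h_\pm$ are convex on $[0,1]$ and equal to $1$ at both ends. Since $a=y(s)+sb'$, we also have $h_\pm(s)\ge1-s$. So $1\le r_\pm\le r_*$ on $[0,\frac12]$. As $r_*(s)y(s)$ runs over the segment from $a$ to $a+b$, and $|a+b|=2$, it follows that $K\in\K$.

On the half-side $0\le s\le\frac12$ we have $\frac12\rho^2\,d\theta=\frac16|H|r_+^2\,ds$, and similarly for $\bar\rho^2$ and $\rho\bar\rho$. Writing $W(v,w)=2vw-\beta_0(v^2+w^2)$, and summing over the six pairs of opposite half-sides, we get
\begin{equation}\label{eq:W}
|K|\big(B_K(0)-\beta_0\big)=\frac{|H|}6\sum\int_0^{1/2}W(r_+,r_-)\,ds .
\end{equation}
Note that $\int_0^{1/2}W(r_*,1)\,ds=2\log2-\frac32\beta_0=0$. Let $v=\max(r_+,r_-)$ and $w=\min(r_+,r_-)$. Then
\begin{align*}
W(v,w)-W(v,1)&=(w-1)\big(2v-\beta_0(w+1)\big)\ge2(1-\beta_0)(w-1),\\
W(v,1)-W(r_*,1)&=(r_*-v)\big(\beta_0(r_*+v)-2\big)\ge(r_*-v)\big(\beta_0(r_*+1)-2\big).
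\end{align*}
The last factor is negative near $s=0$, so we need to use convexity. The functions $e_\pm(s)=h_\pm(s)-(1-s)$ are convex, non-negative and zero at $0$, hence non-decreasing. Therefore
\[
r_*(s)-r_\pm(s)=\int_0^{e_\pm(s)}\frac{dt}{(1-s+t)^2}
\]
are non-decreasing, and so is their minimum $r_*-v$. The function $\beta_0(r_*+1)-2$ is increasing, and its mean on $[0,\frac12]$ is $\beta_0(2\log2+1)-2>\frac17$. Also $2(1-\beta_0)>\frac17$. Chebyshev's integral inequality now gives
\begin{equation}\label{eq:stab}
\int_0^{1/2}W(r_+,r_-)\,ds\ge\frac17\int_0^{1/2}\big((r_*-v)+(w-1)\big)\,ds\ge0 .
\end{equation}

Thus $B_K(0)\ge\beta_0$, with equality exactly when $v=r_*$ and $w=1$ on all half-sides. In that case $r_+\ne r_-$ on $(0,1)$. So, in each pair of opposite sides of $H$, one side carries a full equilateral triangle of $K$ and the other carries nothing. Two adjacent sides cannot both carry triangles, since $a+b,a+b'\in K$ would give $\frac32a\in K$. Hence $K=\pm T$, and these two bodies do give equality.

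Now let $K$ be close to $T$. In each pair, let $r_+$ correspond to the side of $H$ on which $T$ carries a triangle. Then $|K\triangle T|$ is at most a constant times
\[
\sum\int_0^{1/2}\big((r_*-r_+)+(r_--1)\big)\,ds .
\]
We know that $r_*-r_+$ is non-decreasing. Since $1-h_-$ is concave and non-negative on $[0,1]$, for $s\le\frac14$ we have
\[
r_-(s)-1\le2\big(1-h_-(s)\big)\le3\big(1-h_-(s+\tfrac14)\big)\le3\big(r_-(s+\tfrac14)-1\big).
\]
So each integral in the sum is at most four times its part over $[\frac14,\frac12]$. On this interval $v=r_+$ and $w=r_-$, provided $K$ is close enough to $T$. The last claim follows from \eqref{eq:W} and \eqref{eq:stab}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:geom}(ii)]
By symmetry and uniqueness, $z_T=0$, so $\beta(T)=\beta_0$. The lower bound and its equality case now follow from Lemma \ref{lem:hex}. The upper bound and its equality case follow from the identity
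\[
1-B_K(x)=\frac1{2|K|}\int_0^\pi(\rho-\bar\rho)^2\,d\theta .\qedhere
\]
\end{proof}

Together with Theorem \ref{thm:asym}, this shows that any \emph{fixed} body other than a triangle is eventually better for Alice than $T$. To find a single $n_0$, we must also handle bodies that approach $T$ arbitrarily quickly. We will therefore keep all errors proportional to $|K\triangle T|$.

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
By symmetry, $Q_T$ is a multiple of the identity. Almost every chord of $T$ through $0$ ends on two different sides, with unit normals $N$ and $\bar N$, so $\langle N,\bar N\rangle=-\frac12$. Hence \eqref{eq:C} gives
\[
16\pi/C(T)=|T|(1+\beta_0)=\sqrt3\,(3+4\log2).
\]
This proves the stated asymptotic formula for $P_n(T)$.

Suppose that, for infinitely many even $n$, there is a normalized body $K=K_n$, not a triangle, with $P_n(K)\le P_n(T)$. Theorem \ref{thm:asym} gives $\beta(K)\le\beta_0+O(1/n)$. Every limit point of the $K_n$ is normalized, so it equals $\pm T$ by Lemma \ref{lem:hex}. Passing to a subsequence and reflecting, we may assume that $K\to T$. Put $\delta=|K\triangle T|>0$. The same lemma gives $\delta=O(1/n)$.

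We first compare $q(K,x)$ with $q(T,x)$ for $x\in T_0$. For large $n$, such points lie in $K$ at a distance from $\partial K$ that is bounded below, and our estimates are uniform in $x$. We use subscripts to indicate the body. The function $h=\rho_K-\rho_T$ tends uniformly to zero, and $\int|h|=O(\delta)$, because $\delta=\frac12\int_0^{2\pi}|\rho_K^2-\rho_T^2|$. Thus $\int h^2=o(\delta)$. Define $w_x(x+tu_\theta)=\bar\rho_T(\theta)/\rho_T(\theta)$ for $t>0$. Expanding in $h$, we see that both
\[
|K|B_K(x)-|T|B_T(x)\qquad\text{and}\qquad\int_{\R^2}(\one_K-\one_T)w_x
\]
equal $\int_0^{2\pi}h\bar\rho_T\,d\theta+o(\delta)$. Consequently,
\begin{equation}\label{eq:var}
B_K(x)-B_T(x)=\frac1{|K|}\int_{\R^2}(\one_K-\one_T)(y)\big(w_x(y)-B_T(x)\big)\,dy+o(\delta).
\end{equation}
This is $O(\delta)$ on $T_0$, and at $x=0$ it is at least $c\delta$, by Lemma \ref{lem:hex}. The set $K\triangle T$ lies in the annulus $1\le|y|\le2$, where $w_x(y)-B_T(x)$ converges uniformly to $w_0(y)-B_T(0)$ as $x\to0$. So there is a fixed $r\in(0,\frac12)$ such that, for large $n$,
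\begin{equation}\label{eq:gain}
B_K(x)\ge B_T(x)+c\delta/2\qquad\text{whenever }|x|\le r .
\end{equation}

We turn to the other factor in \eqref{eq:q}. On $[0,\pi]$ we have $\int|\phi_K-\phi_T|=O(\delta)$ and $\sup|G_K-G_T|=O(\delta)$. The Lipschitz bounds on $\phi$, $G$ and $G^{-1}$ then give $\int_0^1|\psi_K-\psi_T|=O(\delta)$. By convexity of $\cosh$,
\begin{align*}
\E\cosh\Sigma(\psi_T)-\E\cosh\Sigma(\psi_K)
&\le\E\Big[|\sinh\Sigma(\psi_T)|\sum_{i=1}^m|\psi_K-\psi_T|(U_i)\Big]\\
&=m\int_0^1|\psi_K-\psi_T|(t)\ \E\big[\,|\sinh\Sigma(\psi_T)|\ \big|\ U_1=t\big]\,dt .
\end{align*}
By Lemma \ref{lem:formula}, the right-hand side is $O(\sqrt m\,\delta)$. Combining this with \eqref{eq:q}, \eqref{eq:var}, \eqref{eq:gain} and $\delta=O(1/n)$, we find constants $c_1,c_2>0$ such that, for large $n$,
\begin{equation}\label{eq:ratio}
\frac{q(K,x)/|K|}{q(T,x)/|T|}\ge
\begin{cases}1+c_1n\delta&\text{if }|x|\le r,\\ 1-c_2n\delta&\text{for all }x\in T_0.\end{cases}
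\end{equation}

It remains to consider the event $A$ that there is a winning point outside $T_0$. Lemma \ref{lem:bdry} gives $\Prob_T(A)=O(n10^{-n})$. The $\Prob_T$-probability that $A$ holds and some voter lies outside $K$ is $O(n^2\delta10^{-n})$. To see this, choose the winning voter and the outlying voter (possibly the same), condition on their positions, and apply Lemma \ref{lem:bdry}. Therefore
\[
\Prob_K(A)\ge\Big(\frac{|T|}{|K|}\Big)^n\Prob_T(A\text{ and }S\subseteq K)\ge\Prob_T(A)-O(n^2\delta10^{-n}).
\]
By Theorem \ref{thm:asym}, the disc $|x|\le r$ accounts for a proportion $1-o(1)$ of $P_n(T)$. Integrating \eqref{eq:ratio}, we conclude that
\[
P_n(K)-P_n(T)\ge(c_1-o(1))\,n\delta P_n(T)-O(n^2\delta10^{-n}).
\]
Since $\beta_0/2>\frac1{10}$, this is positive for large $n$, a contradiction.
\end{proof}

\subsection{Ellipses}

All centrally symmetric bodies have $\beta(K)=1$, so we compare them using $C(K)$.

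\begin{lemma}\label{lem:sym}
If $K$ is centrally symmetric, then $C(K)\le4$, with equality exactly for ellipses.
\end{lemma}

\begin{proof}
Apply an affine map that makes $Q_K$ a multiple of the identity. At the center $z_K$ we have $\bar\rho=\rho$, $\bar N=-N$ and $\rho^2|N|^2=1+(\rho'/\rho)^2$. So \eqref{eq:C} reads
\[
\frac{4\pi}{C(K)}=\int_0^\pi\big(1+(\rho'/\rho)^2\big)\,d\theta\ge\pi,
\]
with equality exactly when the Lipschitz function $\rho$ is constant.
\end{proof}

\begin{remark}
Lemma \ref{lem:sym} is a known inequality in a different form. For $K=-K$, formula \eqref{eq:hess} identifies $\{v:\langle v,Q_Kv\rangle\le2\}$ with the ellipse $\Gamma_{-2}K$ of Lutwak, Yang and Zhang \cite{LYZ}. Theorem \ref{thm:asym} thus says that
\[
2^{n-2}P_n(K)\to|\Gamma_{-2}K|/|K| .
\]
They proved that this ratio lies in $[\pi/4,1]$ for symmetric planar bodies. Hence $\pi\le C(K)\le4$ for such bodies, and \eqref{eq:C} shows that the square has $C(K)=\pi$.
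\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
The uniform measure on $K\in\K$ depends continuously on $K$ in total variation, so $P_n$ attains its maximum. Theorem \ref{thm:asym} gives $2^nP_n(D)\to4$.

Take any bodies $K_n\in\K$, and pass to a subsequence along which $K_n\to K$. We use Theorem \ref{thm:asym} and the continuity of $\beta$ and $C$. If $K$ is not centrally symmetric, then $\beta(K)<1$, so $2^nP_n(K_n)\to0$. Otherwise $\limsup2^nP_n(K_n)\le C(K)\le4$, and the last inequality is strict unless $K$ is an ellipse. Both remaining assertions follow.
\end{proof}

\subsection{Is the disc exactly optimal?}

We will now see that it is not. The reason is that Alice's chances increase when a voter on the boundary of the disc moves slightly outwards.

For $R\ge1$, let $F(R)$ be the probability that Alice wins when $m$ voters are uniform in $D$ and the last voter is at distance $R$ from the origin. By symmetry, it does not matter whether the last voter is fixed or uniform on its circle.

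\begin{lemma}\label{lem:out}
For all sufficiently large even $n$, the right derivative $F'(1)$ exists and is positive.
\end{lemma}

\begin{proof}
For $x=(s,t)$ in the interior of $D$, let $p(x)$ be the probability that $x+u_0$ and $m-1$ uniform points of $D$ alternate about $x$. The direction from $x$ to a uniform point of the circle of radius $R$ has density $\frac1{2\pi}\big(1-s/\sqrt{R^2-t^2}\big)$ at the angle $0$. Lemma \ref{lem:alt} still applies, and the outer voter cannot be the winning point. Choosing the winning voter, and using rotational symmetry to integrate out the direction of the outer voter, we obtain
\[
F(R)=\frac m\pi\int_Dp(x)\Big(1-\frac s{\sqrt{R^2-t^2}}\Big)\,dx .
\]
Since $|s|(1-t^2)^{-3/2}$ is integrable on $D$, dominated convergence gives
\begin{equation}\label{eq:F}
F'(1)=\frac m\pi\int_D\frac{s\,p(x)}{(1-t^2)^{3/2}}\,dx .
\end{equation}

The calculation that gave \eqref{eq:q}, with the first angle fixed at $0$ and its sign positive, shows that
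\[
p(x)=\Big(\frac{1-|x|^2}2\Big)^{m-1}e^{-\psi(0)}\ \E\big[e^{\Sigma(\psi)}\mid U_1=0\big].
\]
For the disc, $G(\theta)=\theta/\pi$ and $\phi(\theta)=-2\operatorname{arsinh}\big(\langle x,u_\theta\rangle/\sqrt{1-|x|^2}\big)$. So, for $x\in D_0$, we have $e^{-\psi(0)}=1+2s+O(|x|^2)$, and $\psi$ has Lipschitz constant $O(|x|)$. By Lemma \ref{lem:formula},
\[
p(x)=\Big(\frac{1-|x|^2}2\Big)^{m-1}\Big(1+2s+O\big(|x|^2+|x|/\sqrt m\big)\Big).
\]
We substitute this into the integral in \eqref{eq:F}, restricted to $D_0$. The term $1$ contributes nothing, since its integrand is odd in $s$. The term $2s$ contributes $(\pi+o(1))m^{-2}2^{1-m}$, and the error contributes $O(m^{-5/2}2^{-m})$. By Lemma \ref{lem:bdry}, the integral over $D\setminus D_0$ is $O(10^{-m})$. Hence $F'(1)=(1+o(1))2^{1-m}/m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
Fix $n$ for which Lemma \ref{lem:out} holds. In this proof, constants may depend on $n$. We use Crofton's classical method of enlarging the body. For $K\supseteq D$, conditioning on the number of voters outside $D$ gives
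\[
P_n(K)-P_n(D)=\frac n\pi\int_{K\setminus D}\big(F(|y|)-P_n(D)\big)\,dy+O\big(|K\setminus D|^2\big).
\]
The left-hand side vanishes for $K=(1+\epsilon)D$. Letting $\epsilon\to0$ shows that $F(1)=P_n(D)$. So there is $c>0$ such that $F(R)-P_n(D)\ge c(R-1)$ for all $R\ge1$ close enough to $1$.

Now let $K$ be the convex hull of $D$ and the point $(\sec\alpha,0)$, for small $\alpha>0$. Then $|K\setminus D|=\tan\alpha-\alpha=O(\alpha^3)$, whereas
\[
\int_{K\setminus D}(|y|-1)\,dy\ge\int_0^\alpha(\sec\theta-1)^2\,d\theta\ge\frac{\alpha^5}{20}.
\]
Therefore $P_n(K)-P_n(D)\ge cn\alpha^5/(20\pi)-O(\alpha^6)$, which is positive for small enough $\alpha$.
\end{proof}

\begin{remark}
Our proof uses compactness and gives no explicit value of $n_0$. By Blaschke's theorem, triangles are the best bodies for having a winning voter when $n=4$. We do not know the first even $n$ for which they are the worst, nor which bodies maximize $P_n$ for a given even $n\ge6$.
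\end{remark}

\end{document}
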